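\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}
\def\bH{\mathbf{H}}\def\I{\mathbf{I}}\def\P{\mathbf{P}}\def\R{\mathbf{R}}
\def\bS{\mathbf{S}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}\def\bL{\mathbf{\Lambda}}\def\bPi{\mathbf{\Pi}}
\def\bc{\mathbf{c}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\w{\mathbf{w}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\EV{\mathbf{EV}}
\def\mS{\mathcal{S}}\def\mV{\mathcal{V}}\def\reals{\mathbb{R}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Projection-free Convex Optimization over the Spectrahedron:\\ Optimal Rates for Every Spectrum of the Solution}
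\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional gradient method minimizes a $\beta$-smooth convex function over the spectrahedron with error $O(\beta/t)$ after $t$ leading eigenvector computations. Garber (2016) obtained faster rates for $\alpha$-strongly convex functions, and linear rates have been proved since. These guarantees depend on the rank of the minimizer $\X^*$, and give no dimension-free improvement when $\X^*$ is only approximately low-rank.

We remove the dependence on rank and determine the complexity for every spectrum of $\X^*$. Let $\kappa=\beta/\alpha$ and $n(\ell)=\trace(\X^*(\X^*+\ell\I)^{-1})$. We give a deterministic method that knows nothing about $\X^*$ and, simultaneously for all $\ell\in(0,1]$, reaches error $O(\alpha\ell^2n(\ell))$ after
\[
O\Big(\kappa\, n(\ell)+\sqrt{\kappa}\,\log\det(\I+\X^*/\ell)\Big)
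\]
approximate leading eigenvector computations. For example, if the eigenvalues of $\X^*$ decay like $i^{-a}$ with $a>1$, the error is $O(\alpha(\kappa/t)^{2a-1})$, even at full rank. For $\kappa$ above a universal constant and in high dimension, we prove a matching lower bound for each individual spectrum. It holds for all randomized methods that evaluate the objective within the span of the vectors they generate.
\end{abstract}

\section{Introduction}

Many convex relaxations of low-rank estimation problems ask to minimize a smooth function over the positive semidefinite matrices of unit trace. Projecting onto this set requires a full eigendecomposition. The conditional gradient (CG) method \cite{FW,Hazan,Jaggi} needs only one leading eigenvector per iteration, but takes $O(\beta/\epsilon)$ iterations to reach error $\epsilon$.

Garber \cite{G16} showed that strong convexity can be exploited with the same primitive. With $r=\rank(\X^*)$ and $\lambda_{\min}$ the least non-zero eigenvalue of $\X^*$, his randomized method has expected error
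\begin{equation}\label{eq:garber}
O\Big(\min\Big\{\frac{\beta}{t},\ \Big(\frac{\beta\sqrt r}{\alpha^{1/4}t}\Big)^{4/3},\ \Big(\frac{\beta}{\sqrt\alpha\,\lambda_{\min}t}\Big)^2\Big\}\Big)
\end{equation}
after $t$ eigenvector computations. Allen-Zhu, Hazan, Hu and Li \cite{AHHL} then obtained linear convergence, with $O(r\kappa\log(1/\epsilon))$ such computations when $r$ is known. Further linear rates hold under strict complementarity \cite{Ding,G25}. Recently Garber \cite{G26} gave a parameter-free method that needs only quadratic growth and a common rank of the minimizers, and Qi, Wang and Zhang \cite{QWZ} proposed a method that adapts the number of eigenvectors it computes.

Acceleration has also been studied. Conditional gradient sliding \cite{LZ} is optimal in gradient evaluations, but uses $O(\beta/\epsilon)$ eigenvector computations. The methods of \cite{G25acc} reduce this number under complementarity conditions. For feasible sets accessed through a black-box weak proximal oracle, \cite{G26wpo} shows that nearly $\kappa$ calls can be necessary.

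Exact low rank is fragile. An arbitrarily small perturbation of the objective can make $\X^*$ full-rank, and then \eqref{eq:garber} and the rates of \cite{AHHL,G26} depend on the dimension. In this work we show that the complexity is governed by two stable quantities: the effective dimension of $\X^*$ at a resolution $\ell$, and the corresponding log-determinant. Informally, an eigenvalue $\lambda\ge\ell$ costs $\kappa$ eigenvector computations to find and $\sqrt\kappa\log(\lambda/\ell)$ to refine, while an eigenvalue $\lambda<\ell$ costs $\kappa\lambda/\ell$. One algorithm attains this cost for all spectra, and we prove that it cannot be improved for any of them. Table \ref{tab} lists some consequences. To our knowledge, no such characterization was known. Greedy sparse approximation has guarantees in a similar spirit \cite{CDD}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
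\begin{tabular}{|l|l|l|}\hline
Method & Spectrum of $\X^*$ & \#eigenvector computations\\\hline
CG \cite{Hazan}, sliding \cite{LZ} & any & $\beta/\epsilon$\\
Garber \cite{G16} & rank $r$ & $\min\{\frac\beta\epsilon,\frac{\beta\sqrt r}{\alpha^{1/4}\epsilon^{3/4}},\frac{\beta}{\lambda_{\min}\sqrt{\alpha\epsilon}}\}$\\
Allen-Zhu et al.\ \cite{AHHL} & known rank $r$ & $r\kappa\log(1/\epsilon)$\\
Garber \cite{G26} & rank $r$ & $\frac{r(\beta+G)}{\alpha\lambda_{\min}}\log(1/\epsilon)$\\\hline
Algorithm \ref{alg:main} & $\sum_{i>r}\lambda_i\le\sigma$ & $r\kappa+r\sqrt\kappa\log(\alpha/\epsilon)+\beta\sigma^2/\epsilon$\\
 & $\lambda_i\propto i^{-a}$, $a>1$ & $\kappa(\alpha/\epsilon)^{1/(2a-1)}$\\
 & $\lambda_i\propto2^{-i}$ & $\kappa\log(\alpha/\epsilon)+\sqrt\kappa\log^2(\alpha/\epsilon)$\\\hline
\end{tabular}
\caption{Dimension-free bounds for error $\epsilon\le\alpha/2$, up to constants (which may depend on $a$). $G$ bounds the spread of the eigenvalues of the gradient. The bound of \cite{G26} does not need strong convexity.}\label{tab}
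\end{table}

\subsection{Paper organization}
Section \ref{sec:prelim} defines the problem, the spectral quantities and the computational model. Section \ref{sec:approach} presents the algorithm and states the results. Section \ref{sec:analysis} proves the upper bound, and Section \ref{sec:lower} proves the lower bound.

\section{Preliminaries and Notation}\label{sec:prelim}

We mostly follow the notation of \cite{G16}. The spectrahedron $\mS_d$ consists of the symmetric $d\times d$ matrices $\X\succeq0$ with $\trace(\X)=1$. We write $\bullet$ for the trace inner product, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean and spectral norms. A symmetric matrix $\A$ has eigenvalues $\lambda_1(\A)\ge\lambda_2(\A)\ge\dots$ and positive part $\A_+$. The projection onto its eigenvectors with eigenvalues at least $\tau$ is $\P_{\A,\tau}$, and $\P^\perp_{\A,\tau}=\I-\P_{\A,\tau}$. We use the Courant--Fischer theorem and the inequalities of Hoffman--Wielandt and von Neumann \cite{HJ}: for symmetric $\A,\B$,
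\[
\textstyle\sum_i(\lambda_i(\A)-\lambda_i(\B))^2\le\|\A-\B\|_F^2,\qquad \A\bullet\B\le\sum_i\lambda_i(\A)\lambda_i(\B).
\]

An \emph{eigenvector computation} $\EV_\xi(\A)$ returns any unit vector $\bv$ with $\bv^\top\A\bv\ge\lambda_1(\A)-\xi$. We write $\EV_\xi(\A\mid\bv_1,\dots,\bv_k)$ for the same operation on the orthogonal complement of $\bv_1,\dots,\bv_k$. This is still one eigenvector computation: if $\P$ projects onto the complement and $\A+c\I\succ\xi\I$, apply $\EV_\xi$ to $\P(\A+c\I)\P$, then project and normalize.

\subsection{Problem setting}
We minimize over $\mS_d$ a function $f$ that is $\alpha$-strongly convex and $\beta$-smooth:
\[
\frac\alpha2\|\Y-\X\|_F^2\le f(\Y)-f(\X)-\nabla f(\X)\bullet(\Y-\X)\le\frac\beta2\|\Y-\X\|_F^2 .
\]
Let $\X^*$ be the minimizer, $\kappa=\beta/\alpha$ and $\lambda_i=\lambda_i(\X^*)$. For $\ell>0$ define
\[
n(\ell)=\sum_i\frac{\lambda_i}{\lambda_i+\ell},\qquad g(\ell)=\sum_i\log\Big(1+\frac{\lambda_i}{\ell}\Big),\qquad N(\ell)=\kappa\,n(\ell)+\sqrt\kappa\,g(\ell).
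\]
The quantity $n(\ell)$ is the effective dimension used in kernel regression \cite{Zhang}.

\begin{observation}\label{obs}
The functions $n,g$ are decreasing, $n(\ell)\le g(\ell)\le1/\ell$, and $g(\ell)=\int_\ell^\infty n(s)\,ds/s$. For $c\ge1$ we have $n(\ell/c)\le c\,n(\ell)$ and $g(\ell/c)\le c\,g(\ell)$, so $\ell^2n(\ell)$ is increasing. For $\ell\le1$ we have $n(\ell)\ge1/2$ and $g(\ell)\ge\log(1/\ell)$.
\end{observation}
\begin{proof}
The last claim follows from $\prod_i(1+\lambda_i/\ell)\ge1+1/\ell$. The others follow by comparing term by term and using $\sum_i\lambda_i=1$.
\end{proof}

\subsection{Subspace methods}
Our lower bound charges a method only for the directions that it uses.

\begin{definition}
A \emph{subspace method with $T$ vectors} generates $\bv_1,\dots,\bv_T\in\reals^d$ in turn. Let $\mV_t=\mathrm{span}\{\bv_1,\dots,\bv_t\}$. After generating $\bv_t$, the method may evaluate $f$ and $\nabla f$ at any number of matrices in $\mS_d$ with range in $\mV_t$. Each new vector is an arbitrary, possibly randomized, function of the earlier answers. The output is a matrix in $\mS_d$ with range in $\mV_T$.
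\end{definition}

The methods of \cite{Hazan,G16,AHHL,Ding,G25,G26,LZ}, started at a rank-one matrix, are of this form with $O(1)$ vectors per computed eigenvector. So are their fully corrective versions, and so is our method.

\section{Our Approach}\label{sec:approach}

\subsection{Truncated projections and acceleration}
The method of \cite{AHHL} keeps the top $r$ components of a projection. Its analysis uses $\X^*$ as a rank-$r$ competitor, which is no longer available to us. Algorithm \ref{alg:proj} instead extracts eigenvectors by deflation, as in \cite{Lazy}, until the next eigenvalue is within $\zeta$ of the current projection threshold. We will show that the resulting error is of order $\zeta$ times the mass that $\X^*$ places on the directions in which the output is small.

\begin{algorithm}[h]
\caption{Thresholded projection $\mathrm{TP}(\A,\zeta,\xi)$}\label{alg:proj}
\begin{algorithmic}[1]
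\STATE $\bv_1\gets\EV_\xi(\A)$, \ $\mu_1\gets\bv_1^\top\A\bv_1$
\FOR{$k=1,2,\dots$}
\STATE $\nu_k\gets(\mu_1+\dots+\mu_k-1)/k$
\STATE if $k<d$: \ $\bv_{k+1}\gets\EV_\xi(\A\mid\bv_1,\dots,\bv_k)$, \ $\mu_{k+1}\gets\bv_{k+1}^\top\A\bv_{k+1}$
\STATE if $k=d$ or $\mu_{k+1}\le\nu_k+\zeta$: \ return $\V=\sum_{j\le k}(\mu_j-\nu_k)\bv_j\bv_j^\top$
\ENDFOR
\end{algorithmic}
\end{algorithm}

At resolution $\ell$, an accelerated method tolerates $\zeta$ of order $\ell/\sqrt\kappa$. The remaining difficulty is cost: the projections may contain many small components that do not belong to $\X^*$.

\subsection{An accelerated method that adapts to the spectrum}
Algorithm \ref{alg:main} is Nesterov's method \cite{Nesterov}, in a form with feasible query points \cite{AT}, run with thresholded projections and a decreasing resolution $\ell_t$. We also add a small reward for the eigenspace that is already above the resolution. This term is a linearization of the truncated nuclear norm penalty of \cite{Hu}. Here it makes the decrease of the potential function pay for the small components.

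\begin{algorithm}[h]
\caption{Spectrum-adaptive accelerated conditional gradient}\label{alg:main}
\begin{algorithmic}[1]
\STATE input: $\alpha,\beta$; let $\theta=1/\sqrt\kappa$ and let $\x$ be any unit vector
\STATE $\bv\gets\EV_\beta(-\nabla f(\x\x^\top))$, \ $\X_0=\V_0\gets\bv\bv^\top$
\FOR{$t=0,1,\dots$}
\STATE $\ell_t\gets\sqrt\kappa\,(1-\theta/8)^t$, \ $\zeta_t\gets\theta\ell_t/64$
\STATE $\Y_t\gets(\X_t+\theta\V_t)/(1+\theta)$, \ $\Z_t\gets(1-\theta)\V_t+\theta\Y_t$
\STATE $\A_t\gets\Z_t-\frac\theta\alpha\nabla f(\Y_t)+\zeta_t\P_{\V_t,\ell_t}$
\STATE $\V_{t+1}\gets\mathrm{TP}(\A_t,\zeta_t,\theta\zeta_t^2)$
\STATE $\X_{t+1}\gets(1-\theta)\X_t+\theta\V_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
The iterates of Algorithm \ref{alg:main} lie in $\mS_d$. For any $\ell\in(0,1]$, let $T_\ell$ be the first $t$ with $\ell_t\le\ell$. Then
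\[
\forall t\ge T_\ell:\quad f(\X_t)-f(\X^*)\le6\alpha\ell^2n(\ell).
\]
Producing $\X_{T_\ell}$ takes $O(N(\ell))$ eigenvector computations and $O(\sqrt\kappa\log(2\kappa/\ell))$ gradient evaluations. The implied constants are universal.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Fix $\alpha,\beta$ with $\kappa\ge144$, any finite probability vector $(\lambda_i)$, and $\ell\in(0,1]$. For all sufficiently large $d$ and every subspace method with $T\le cN(\ell)$ vectors, there is an $\alpha$-strongly convex and $\beta$-smooth $f$ whose minimizer over $\mS_d$ has exactly this spectrum (padded with zeros), and on which the method has error at least $\alpha\ell^2n(\ell)/10$ with probability at least $3/4$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\epsilon\le\alpha$ and $\sigma_r=\sum_{i>r}\lambda_i$. Simultaneously for all integers $r\ge0$, Algorithm \ref{alg:main} reaches error $\epsilon$ after
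\[
O\Big(r\kappa+r\sqrt\kappa\log\Big(2+\frac{\alpha}{r\epsilon}\Big)+\frac{\beta\sigma_r^2}{\epsilon}\Big)
\]
eigenvector computations, where the first two terms vanish for $r=0$. If $\lambda_i\le Mi^{-a}$ with $a>1$, then $O_a\big(\kappa(\alpha M^2/\epsilon)^{1/(2a-1)}\big)$ computations suffice.
\end{corollary}

Some comments on these results follow.
\begin{itemize}
\item The two theorems match. For $\epsilon\le\alpha/40$, let $\ell$ solve $\alpha\ell^2n(\ell)=\epsilon$. Apply Theorem \ref{thm:main} at $\ell/6$, and Theorem \ref{thm:lower} at the level $\ell'\le\min\{1,20\ell\}$ with $\alpha\ell'^2n(\ell')=20\epsilon$. By Observation \ref{obs}, the complexity of reaching error $\epsilon$ is $\Theta(N(\ell))$, even for methods that are told the spectrum.

\item Corollary \ref{cor} implies all three rates in \eqref{eq:garber} for $\epsilon\le\alpha$. With $r=\rank(\X^*)$ and $x=\alpha/(r\epsilon)$, the iteration counts given by \eqref{eq:garber} are at least of order $r\kappa\min\{x,\sqrt x\}$. Ours is $O(\min\{r\kappa x,\ r\kappa+r\sqrt\kappa\log(2+x)\})$, which also improves on \cite{AHHL}. For $\epsilon>\alpha$ the best rate in \eqref{eq:garber} is that of standard CG, which can be run alongside.

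\item The algorithm needs $\alpha$ and $\beta$, but nothing about $\X^*$. The matrix $\P_{\V_t,\ell_t}$ requires no extra computation, since $\mathrm{TP}$ returns an eigendecomposition.

\item Optimality refers to the number of eigenvector computations, not to arithmetic cost. As in \cite{AHHL}, each computation involves the gradient plus an explicit matrix built from earlier vectors, whereas in \cite{G16} the added matrix has rank one. In the units of the gradient our tolerance is $\alpha\zeta_t^2$. This is below the error bound by a factor $O(\kappa n(\ell_t))$, while \cite{G16} allows a tolerance proportional to the error.
\end{itemize}

\section{Analysis}\label{sec:analysis}

\subsection{Properties of the thresholded projection}

The first lemma replaces the optimality condition of an exact projection.

\begin{lemma}\label{lem:proj}
Let $0<\zeta\le1$ and $0\le\xi\le\zeta/4$. Then $\V=\mathrm{TP}(\A,\zeta,\xi)$ lies in $\mS_d$, its non-zero eigenvalues are at least $\zeta/4$, and it takes at most $\rank(\V)+1$ eigenvector computations. For every $\Y\in\mS_d$,
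\[
(\A-\V)\bullet(\Y-\V)\le2\zeta\,\P^\perp_{\V,2\zeta}\bullet\Y+\sqrt{2\xi}\,\|\Y-\V\|_F+\xi .
\]
\end{lemma}
\begin{proof}
Let $k$ be the final index, $\nu=\nu_k$ and $a_j=\mu_j-\nu$, so that $\sum_{j\le k}a_j=1$. If $k=1$ then $a_1=1$. Otherwise the test failed at $k-1$, and so
\[
a_k=(1-1/k)(\mu_k-\nu_{k-1})>\zeta/2 .
\]
For $j<k$, the vector $\bv_k$ was a candidate when $\bv_j$ was computed, so $a_j\ge a_k-\xi\ge\zeta/4$. This proves the first three claims.

By Courant--Fischer, $\mu_j\ge\lambda_j(\A)-\xi$ for every computed $\mu_j$. Each of $\mu_1,\dots,\mu_j$ is thus at least $\lambda_j(\A)-\xi$. We may therefore relabel so that $a_1\ge\dots\ge a_k$ and keep these inequalities. Define
\[
\B=(\A-(\nu+2\zeta)\I)_+,\quad \C=(\V-2\zeta\I)_+,\quad b_j=\lambda_j(\B),\quad c_j=\max\{a_j-2\zeta,0\}.
\]
The stopping rule gives $b_j=0$ for $j>k$. For $j\le k$ we have $b_j\le\min\{c_j+\xi,a_j\}$ and $\bv_j^\top\B\bv_j\ge c_j$. Hence $\B\bullet\C\ge\sum_jc_j^2$, and
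\[
\|\B-\C\|_F^2\le\sum_{j\le k}(b_j^2-c_j^2)\le\sum_{j\le k}2b_j(b_j-c_j)\le2\xi .
\]
Von Neumann's inequality gives $\B\bullet\V\le\sum_jb_ja_j\le\C\bullet\V+\xi$. Together,
\begin{equation}\label{eq:BC}
(\B-\C)\bullet\Y\le\sqrt{2\xi}\,\|\Y-\V\|_F+\xi .
\end{equation}
Since $\trace(\Y-\V)=0$ and $(\A-\nu\I-\V)\bullet\V=0$, the quantity we want to bound equals $(\A-\nu\I-\V)\bullet\Y$. Finally,
\[
\A-\nu\I-\V\preceq\B+2\zeta\I-\V=\B-\C+(2\zeta\I-\V)_+\preceq\B-\C+2\zeta\P^\perp_{\V,2\zeta},
\]
and \eqref{eq:BC} completes the proof.
\end{proof}

Next we bound the mass of $\X^*$ on the small eigenvalues of a nearby matrix. The estimate is related to Lemma 3 of \cite{G16}, but involves no rank.

\begin{lemma}\label{lem:tail}
Let $m(\ell)=\sum_{i:\lambda_i<2\ell}\lambda_i$. For all $\V\in\mS_d$ and $\ell>0$,
\[
\P^\perp_{\V,\ell}\bullet\X^*\le m(\ell)+\frac{2\|\V-\X^*\|_F^2}{\ell},\qquad
\rank(\P_{\V,\ell})\le3n(\ell)+\frac{4\|\V-\X^*\|_F^2}{\ell^2}.
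\]
\end{lemma}
\begin{proof}
Take full eigendecompositions $\V=\sum_ja_j\bv_j\bv_j^\top$ and $\X^*=\sum_i\lambda_i\bu_i\bu_i^\top$. Then
\[
\|\V-\X^*\|_F^2=\sum_{i,j}(\lambda_i-a_j)^2(\bu_i^\top\bv_j)^2,\qquad
\P^\perp_{\V,\ell}\bullet\X^*=\sum_i\sum_{j:a_j<\ell}\lambda_i(\bu_i^\top\bv_j)^2 .
\]
In the second sum, the terms with $\lambda_i<2\ell$ total at most $m(\ell)$. In the others, $(\lambda_i-a_j)^2\ge\lambda_i^2/4\ge\ell\lambda_i/2$. This gives the first bound.

At most $3n(\ell)$ indices satisfy $\lambda_i\ge\ell/2$. Any other index with $\lambda_i(\V)\ge\ell$ contributes at least $\ell^2/4$ to the left side of the Hoffman--Wielandt inequality. This gives the second.
\end{proof}

\subsection{Bounding the per-iteration improvement and cost}
Define
\[
h_t=f(\X_t)-f(\X^*),\quad \Phi_t=\frac{h_t}\alpha+\frac12\|\V_t-\X^*\|_F^2,\quad u_t=\frac{\Phi_t}{\ell_t^2},\quad s_t=\frac{\P^\perp_{\V_t,\ell_t}\bullet\V_{t+1}}{\zeta_t}.
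\]
Since $\zeta_t\le1/64$, Lemma \ref{lem:proj} applies on every iteration. In particular $\V_t,\X_t,\Y_t\in\mS_d$, and the four quantities are non-negative.

\begin{lemma}\label{lem:step}
Iteration $t$ makes at most $1+3n(\ell_t)+8u_t+4s_t$ eigenvector computations, and
\begin{equation}\label{eq:rec}
u_{t+1}+\frac{\theta^2}{4096}s_t\le\Big(1-\frac\theta4\Big)u_t+\frac\theta8\cdot\frac{m(\ell_t)}{\ell_t}+\frac{\theta^2}{200}.
\end{equation}
\end{lemma}
\begin{proof}
The non-zero eigenvalues of $\V_{t+1}$ are at least $\zeta_t/4$, so
$4s_t\ge\rank(\V_{t+1})-\rank(\P_{\V_t,\ell_t})$. The cost bound now follows from Lemmas \ref{lem:proj} and \ref{lem:tail}.

Write $\nabla=\nabla f(\Y_t)$. We have $\Y_t=(1-\theta)\X_t+\theta\Z_t$, and hence $\X_{t+1}-\Y_t=\theta(\V_{t+1}-\Z_t)$. Smoothness, convexity and $\beta\theta^2=\alpha$ give
\[
f(\X_{t+1})\le(1-\theta)f(\X_t)+\theta\big[f(\Y_t)+\nabla\bullet(\V_{t+1}-\Y_t)\big]+\frac\alpha2\|\V_{t+1}-\Z_t\|_F^2 .
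\]
Applying strong convexity between $\Y_t$ and $\X^*$,
\begin{equation}\label{eq:h}
\frac{h_{t+1}}\alpha\le(1-\theta)\frac{h_t}\alpha+\frac\theta\alpha\nabla\bullet(\V_{t+1}-\X^*)+\frac12\|\V_{t+1}-\Z_t\|_F^2-\frac\theta2\|\Y_t-\X^*\|_F^2 .
\end{equation}
Let $E=(\A_t-\V_{t+1})\bullet(\X^*-\V_{t+1})$. By the definition of $\A_t$ and $\trace(\V_{t+1}-\X^*)=0$,
\begin{align*}
\frac\theta\alpha\nabla\bullet(\V_{t+1}-\X^*)={}&\frac12\Big(\|\Z_t-\X^*\|_F^2-\|\Z_t-\V_{t+1}\|_F^2-\|\V_{t+1}-\X^*\|_F^2\Big)\\
&+E+\zeta_t\P^\perp_{\V_t,\ell_t}\bullet\X^*-\zeta_t^2s_t .
\end{align*}
Substitute this in \eqref{eq:h} and use $\|\Z_t-\X^*\|_F^2\le(1-\theta)\|\V_t-\X^*\|_F^2+\theta\|\Y_t-\X^*\|_F^2$. We obtain
\[
\Phi_{t+1}+\zeta_t^2s_t\le(1-\theta)\Phi_t+\zeta_t\P^\perp_{\V_t,\ell_t}\bullet\X^*+E .
\]
By Lemma \ref{lem:tail}, the middle term on the right is at most $\zeta_tm(\ell_t)+\theta\Phi_t/16$. Since $2\zeta_t\le\ell_t$, Lemmas \ref{lem:proj} and \ref{lem:tail} give
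\[
E\le2\zeta_tm(\ell_t)+\frac\theta8\Phi_{t+1}+2\zeta_t\sqrt{\theta\Phi_{t+1}}+\theta\zeta_t^2\le2\zeta_tm(\ell_t)+\frac\theta4\Phi_{t+1}+9\zeta_t^2 .
\]
Therefore
\[
(1-\theta/4)\Phi_{t+1}+\zeta_t^2s_t\le(1-3\theta/4)\Phi_t+3\zeta_tm(\ell_t)+9\zeta_t^2 .
\]
As $\ell_{t+1}^2\ge(1-\theta/4)\ell_t^2$, the first term on the left is at least $(1-\theta/2)\ell_t^2u_{t+1}$. Divide by $(1-\theta/2)\ell_t^2$, and use $\frac12\le1-\frac\theta2\le1$ and $1-\frac{3\theta}4\le(1-\frac\theta2)(1-\frac\theta4)$. This yields \eqref{eq:rec}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The initialization is that of \cite{G16}. By smoothness and the choice of $\bv$,
\[
f(\X_0)\le f(\x\x^\top)+\nabla f(\x\x^\top)\bullet(\X^*-\x\x^\top)+2\beta\le f(\X^*)+2\beta .
\]
Thus $\Phi_0\le2\kappa+1$ and $u_0\le3$.

\emph{Error.} Fix $t\ge T_\ell$, so that $n(\ell_t)\ge1/2$. For $j<t$ we have $m(\ell_j)/\ell_j\le3n(\ell_j)\le3n(\ell_t)$. Then \eqref{eq:rec} implies $u_{j+1}\le(1-\frac\theta4)u_j+\frac\theta4\cdot6n(\ell_t)$. Since $u_0\le6n(\ell_t)$, induction gives $u_t\le6n(\ell_t)$. Hence
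\[
h_t\le6\alpha\ell_t^2n(\ell_t)\le6\alpha\ell^2n(\ell).
\]

\emph{Cost.} We have $T_\ell\le1+8\sqrt\kappa\log(\sqrt\kappa/\ell)$. This bounds the number of gradients, and by Observation \ref{obs} it also gives $T_\ell=O(N(\ell))$.

For $t<T_\ell$, the eigenvalue $\lambda_i$ appears in $m(\ell_t)$ only if $\ell_t>\max\{\ell,\lambda_i/2\}$. Summing one geometric series for each $i$,
\[
\sum_{t<T_\ell}\frac{m(\ell_t)}{\ell_t}\le\frac8\theta\sum_i\frac{\lambda_i}{\max\{\ell,\lambda_i/2\}}\le\frac{24\,n(\ell)}\theta .
\]
Summing \eqref{eq:rec} over $t<T_\ell$ therefore gives
\[
\frac\theta4\sum_{t<T_\ell}u_t+\frac{\theta^2}{4096}\sum_{t<T_\ell}s_t\le3+3n(\ell)+\theta^2T_\ell ,
\]
so $\sum_{t<T_\ell}(u_t+s_t)=O(\kappa n(\ell)+T_\ell)=O(N(\ell))$. Finally, $\log(\ell_t/\ell_{t+1})\ge\theta/8$ and $\ell_{T_\ell}\ge7\ell/8$, so
\[
\sum_{t<T_\ell}n(\ell_t)\le\frac8\theta\int_{7\ell/8}^\infty n(s)\frac{ds}s=\frac8\theta\,g(7\ell/8)=O(\sqrt\kappa\,g(\ell)).
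\]
Adding up the costs in Lemma \ref{lem:step} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $\ell=\min\{\sqrt{\epsilon/(12\alpha r)},\ \epsilon/(12\alpha\sigma_r)\}\le1$, reading $1/0$ as $\infty$. We have $n(\ell)\le r+\sigma_r/\ell$, so the error is at most $\epsilon$. By concavity, $g(\ell)\le r\log(1+1/(r\ell))+\sigma_r/\ell$. The first bound follows since $\sigma_r/\ell\le r+12\alpha\sigma_r^2/\epsilon$ and, for $r\ge1$, $1/(r\ell)\le1+12\alpha/(r\epsilon)$.

If $\lambda_i\le Mi^{-a}$, then $n(\ell)\le g(\ell)\le\int_0^\infty\log(1+Mx^{-a}/\ell)\,dx=C_a(M/\ell)^{1/a}$. Choose $\ell$ with $6C_a\alpha\ell^2(M/\ell)^{1/a}=\epsilon$ to get the second bound. If this $\ell$ exceeds $1$, use $\ell=1$ instead. The cost is then $O(\kappa)$, which suffices because $M\sum_ii^{-a}\ge1$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Fix the spectrum and $\ell$, let $r$ be the number of non-zero $\lambda_i$, and write $n=n(\ell)$ and $g=g(\ell)$. Assume $\kappa\ge144$. We treat the two terms of $N(\ell)$ separately. Each construction draws $f$ at random, and averaging then yields a fixed hard function for any given method.

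\subsection{The cost of finding the eigenvectors}

We hide each eigenvector of $\X^*$ in its own block of coordinates. The objective does not reveal it until the method's subspace is already correlated with it.

\begin{lemma}\label{lem:find}
The conclusion of Theorem \ref{thm:lower} holds if $T\le\kappa n/128000$.
\end{lemma}
\begin{proof}
Let $w_j=\min\{1,\lambda_j/\ell\}$, so that $\sum_jw_j\ge n$. Put $J=\{j:\kappa w_j\ge32\}$ and $w=\sum_{j\in J}w_j$.

If $w<n/2$, the usual rank argument \cite{Jaggi} suffices. The eigenvalues outside $J$ are smaller than $32\ell/\kappa$ and sum to at least $\ell n/2$, so $\sigma_T\ge\ell n/4$. Take $f(\X)=\frac\beta2\|\X-\X^*\|_F^2$. The output has unit trace and rank at most $T$. By Hoffman--Wielandt and Cauchy--Schwarz, its error is at least $\beta\sigma_T^2/(2T)\ge\alpha\ell^2n$. From now on assume $w\ge n/2$.

\emph{Construction.} For $j\in J$ set
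\[
\alpha_j=\frac\alpha{w_j},\qquad b_j=2\alpha_j\lambda_j,\qquad d_j=\Big\lfloor\frac{\kappa w_j}{16}\Big\rfloor,\qquad\omega_j=\frac1{4(d_j-1)} .
\]
Then $\alpha\le\alpha_j\le\beta/32$ and $d_j\ge\max\{2,\kappa w_j/32\}$. Let $\P_j$, $j\in J$, project onto disjoint blocks of $d_j$ coordinates, and let $\P_0$ project onto the remaining ones. Let $\C$ be a diagonal matrix on the latter block that carries the eigenvalues outside $J$. Draw $\bu_j$ independently and uniformly from the unit sphere of block $j$. Put $\D_j=\P_j-\bu_j\bu_j^\top$ and $\bH_j=\bu_j\bu_j^\top-\omega_j\D_j$, and define
\begin{align*}
\mathcal Z_j&=\{\Z\in\reals^{d\times d}:\ \|\Z\|\le b_j,\ \Z\bullet\bH_j\le b_j/4\},\qquad
\phi_j(\Y)=\max_{\Z\in\mathcal Z_j}\Big\{\Z\bullet\Y-\frac{\|\Z\|_F^2}\beta\Big\},\\
f(\X)&=\frac\alpha2\|(\X-\C)\P_0\|_F^2+\sum_{j\in J}\Big(\frac{\alpha_j}2\|\X\P_j\|_F^2+\phi_j(\X\P_j)-b_j\P_j\bullet\X\Big).
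\end{align*}
Each $\phi_j$ is convex, and $\nabla\phi_j(\Y)$ is the projection of $\beta\Y/2$ onto $\mathcal Z_j$. So $\phi_j$ is $\beta/2$-smooth. The matrices $\X\P_j$ consist of disjoint columns of $\X$, so $f$ is $\alpha$-strongly convex and $\beta$-smooth.

\emph{The minimizer.} We claim it is $\X^*=\C+\sum_{j\in J}\lambda_j\bu_j\bu_j^\top$. The matrix $\Z_j=\frac{b_j}2\bu_j\bu_j^\top+b_j\D_j$ lies in $\mathcal Z_j$, and maximizes both $\Z\bullet\bH_j$ and $\Z\bullet\D_j$ there. With $\rho=(\beta\lambda_j-b_j)/2$,
\[
\tfrac\beta2\X^*\P_j-\Z_j=\rho\bH_j+(\rho\omega_j-b_j)\D_j .
\]
Both coefficients are non-negative, since $\rho/b_j=\kappa w_j/4-1/2\ge1/\omega_j$. The difference is thus in the normal cone of $\mathcal Z_j$ at $\Z_j$, and $\nabla\phi_j(\X^*\P_j)=\Z_j$. As $\alpha_j\lambda_j\bu_j\bu_j^\top+\Z_j-b_j\P_j=0$, we get $\nabla f(\X^*)=0$. This proves the claim, and convexity of the $\phi_j$ gives
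\begin{equation}\label{eq:growth}
f(\X)-f(\X^*)\ge\sum_{j\in J}\frac{\alpha_j}2\|(\X-\X^*)\P_j\|_F^2 .
\end{equation}

\emph{What the method sees.} Let $\bPi_t$ project onto $\mV_t$. Define $\phi_j^0$ like $\phi_j$ but without the constraint involving $\bH_j$, so that it does not depend on $\bu_j$. Let $\X\in\mS_d$ have range in $\mV_t$. The maximizer $\Z$ for $\phi_j^0(\X\P_j)$ is obtained by clipping the singular values of $\beta\X\P_j/2$ at $b_j$. Hence $\Z=\X\P_j\B$ for some $\B\succeq0$. Its columns lie in $\mV_t$, and $\Z\bullet\P_j=\trace(\P_j\X\P_j\B)\ge0$. Thus
\[
\Z\bullet\bH_j=(1+\omega_j)\bu_j^\top\Z\bu_j-\omega_j\Z\bullet\P_j\le\tfrac54b_j\|\bPi_t\bu_j\| .
\]
While $\|\bPi_t\bu_j\|\le1/5$, it follows that $\phi_j$ and $\phi_j^0$ have the same value and gradient at every allowed query.

Call $j$ \emph{exposed} if $\|\bPi_T\bu_j\|>1/5$, and \emph{heavy} if $\bPi_T\bullet\P_j>d_j/500$. Consider a second run, with the same random choices but with $\phi_j^0$ in place of $\phi_j$. Its projections $\bPi_t^0$ are independent of $\bu_j$. They equal $\bPi_t$ up to and including the first $t$ with $\|\bPi_t\bu_j\|>1/5$. Let $t_j$ be the last $t\in\{0,\dots,T\}$ with $\bPi_t^0\bullet\P_j\le d_j/500$. If $j$ is exposed and not heavy, then $\|\bPi^0_{t_j}\bu_j\|>1/5$. But $\mathbb E\|\bPi^0_{t_j}\bu_j\|^2\le1/500$, so this has probability at most $1/20$.

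\emph{Counting.} By Markov's inequality, with probability at least $4/5$ the weights $w_j$ of the exposed, non-heavy indices sum to at most $w/4$. Since $\sum_j\bPi_T\bullet\P_j\le T$, the heavy indices have total weight at most $16000T/\kappa\le w/4$. The unexposed indices then have weight at least $w/2\ge n/4$. For each of them, the output $\X$ satisfies
\[
\|(\X-\X^*)\P_j\|_F^2\ge\|(\I-\bPi_T)\X^*\bu_j\|^2\ge\tfrac{24}{25}\lambda_j^2 .
\]
As $\alpha_j\lambda_j^2\ge\alpha\ell^2w_j$, the bound \eqref{eq:growth} is at least $\alpha\ell^2n/10$.
\end{proof}

\subsection{The cost of refining the eigenvectors}

The second construction is a randomized, multi-column version of the classical chain quadratic \cite{Nesterov}. We measure progress by a determinant, an idea used for PCA lower bounds in \cite{SER}. Below, $o(1)$ denotes a term that tends to zero in probability as the dimension grows, uniformly over methods, with all other parameters fixed.

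\begin{lemma}\label{lem:haar}
Fix $q\in(0,1)$ and integers $r,T$. Let $\bS$ be a uniformly random orthogonal $D\times D$ matrix, and let $\B\in\reals^{D\times r}$ be fixed with orthonormal columns. Let $\tilde\W=\sqrt{1-q^2}\,(\I-q\bS)^{-1}\B$, with columns $\tilde\w_j$. Suppose a procedure adaptively multiplies at most $T$ vectors by $\bS$ and at most $T+r$ vectors by $\bS^\top$, and let $\mV$ be the span of the former. Then $\tilde\W^\top\tilde\W=\I+o(1)$, and for each $k\le r$,
\[
\prod_{j\le k}\dist(\tilde\w_j,\mV)\ge q^T-o(1).
\]
\end{lemma}
\begin{proof}
Orthogonalize the queries and discard redundant ones. The information gathered is then a sequence of pairs $\y_i=\bS\x_i$ with orthonormal $\x_i$, whose span contains $\mV$. In a \emph{forward} step $\x_i$ is chosen and $\y_i$ is the answer. In a \emph{backward} step the roles are reversed. Given the earlier pairs, $\bS$ is a uniformly random isometry between the orthogonal complements of the earlier $\x$'s and the earlier $\y$'s. Each answer is thus uniform on the unit sphere of a subspace of bounded codimension. So
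\begin{equation}\label{eq:fresh}
\text{each answer has inner product $o(1)$ with any bounded vector determined before it.}
\end{equation}
Define $\R_0=\B$, $\bc_i=\R_{i-1}^\top\x_i$ and $\R_i=\R_{i-1}-(\x_i-q\y_i)\bc_i^\top$. In a backward step, \eqref{eq:fresh} gives $\bc_i=o(1)$. In a forward step, $\y_i$ is orthogonal up to $o(1)$ to $\x_1,\dots,\x_i$ and to the columns of $\R_{i-1}$. In both cases, by induction,
\begin{equation}\label{eq:gram}
\R_i^\top\x_s=o(1)\ \ (s\le i),\qquad \R_i^\top\R_i=\R_{i-1}^\top\R_{i-1}-(1-q^2)\bc_i\bc_i^\top+o(1).
\end{equation}
Up to $o(1)$, the last expression is the Gram matrix of $(\I-(1-q)\x_i\x_i^\top)\R_{i-1}$. The map $\I-(1-q)\x_i\x_i^\top$ multiplies $k$-dimensional volumes by at least $q$. There are at most $T$ forward steps, and backward steps change $\R_i$ by $o(1)$. Hence for the final matrix $\R$, the leading $k\times k$ minor of $\R^\top\R$ is at least $q^{2T}-o(1)$.

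By construction $\B=(\I-q\bS)\sum_i\x_i\bc_i^\top+\R$, so
\[
(\I-q\bS)^{-1}\B=\sum_i\x_i\bc_i^\top+\sum_{p\ge0}q^p\bS^p\R .
\]
For the analysis only, reveal $\bS\R,\bS^2\R,\dots$ by further forward steps. Suppose $\bS^p\R$ is orthogonal up to $o(1)$ to all the $\x$'s so far, as it is for $p=0$. Then $\bS^{p+1}\R$ is within $o(1)$ of a bounded combination of new answers. By \eqref{eq:fresh} it is orthogonal up to $o(1)$ to all the $\x$'s, including the new ones, and to the lower powers. This holds for any fixed number of powers, and the tail of the series is uniformly small. Consequently,
\[
\tilde\W^\top\tilde\W=(1-q^2)\sum_i\bc_i\bc_i^\top+\R^\top\R+o(1)=\I+o(1)
\]
by \eqref{eq:gram}. Likewise, the distance from $\tilde\w_j$ to the span of the original $\x_i$ is the norm of the $j$th column of $\R$, up to $o(1)$. Hadamard's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:refine}
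Let $g_+=\sum_{j:\lambda_j\ge\ell}\log(\lambda_j/\ell)$. The conclusion of Theorem \ref{thm:lower} holds if $g_+\ge n$ and $T\le\sqrt\kappa\,g_+/24$.
\end{lemma}
\begin{proof}
Let $d=r+D$ and $\bL=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. Set $q=1-6/\sqrt\kappa\ge1/2$, so that $\log(1/q)\le12/\sqrt\kappa$. Take $\bS,\B,\tilde\W$ from Lemma \ref{lem:haar}, and write $\X_{21}$ for the lower-left $D\times r$ block of $\X$. For $\W\in\reals^{D\times r}$ define
\[
f_\W(\X)=\alpha\|\X\|_F^2+\frac\beta8\Big\|(\I-q\bS)\Big(\X_{21}-\frac12\W\bL\Big)\Big\|_F^2-4\alpha\|\X_{21}\|_F^2 .
\]
The singular values of $\I-q\bS$ lie in $[6/\sqrt\kappa,2]$. On symmetric matrices, $f_\W$ is therefore $2\alpha$-strongly convex and $(2\alpha+\beta/2)$-smooth.

Now take $\W=\tilde\W(\tilde\W^\top\tilde\W)^{-1/2}$. It has orthonormal columns, and $\|\W-\tilde\W\|_F=o(1)$. A direct computation shows that at
\[
\X^*=\frac12\begin{pmatrix}\I\\\W\end{pmatrix}\bL\begin{pmatrix}\I\\\W\end{pmatrix}^{\!\top}
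\quad\text{we have}\quad
\nabla f_\W(\X^*)=\alpha\begin{pmatrix}\I\\-\W\end{pmatrix}\bL\begin{pmatrix}\I\\-\W\end{pmatrix}^{\!\top}.
\]
The matrix $\X^*$ has the prescribed spectrum. The gradient is positive semidefinite and orthogonal to $\X^*$, so $\X^*$ minimizes $f_\W$ over $\mS_d$.

First run the method on $f_{\tilde\W}$. Let $\bv_t'$ be the last $D$ coordinates of $\bv_t$. At any allowed query, the columns of $\X_{21}$ lie in the span of the $\bv'_t$ generated so far. Since $(\I-q\bS)\tilde\W=\sqrt{1-q^2}\,\B$ and $\bS^\top\bS=\I$, all answers can be computed from $\bS^\top\B$ and the products $\bS\bv_t'$, $\bS^\top\bv_t'$. So Lemma \ref{lem:haar} applies with $\mV=\mathrm{span}\{\bv'_1,\dots,\bv'_T\}$.

Let $k\ge1$ be the number of eigenvalues that are at least $\ell$. By the AM--GM inequality and $T\log(1/q)\le g_+/2$, every symmetric $\X$ with range in $\mV_T$ satisfies
\begin{align*}
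\|\X-\X^*\|_F^2&\ge\frac12\sum_{j\le k}\lambda_j^2\dist(\tilde\w_j,\mV)^2-o(1)\ge\frac k2\Big(q^{2T}\prod_{j\le k}\lambda_j^2\Big)^{1/k}-o(1)\\
&\ge\frac{k\ell^2}2e^{g_+/k}-o(1)\ge\frac{\ell^2n}2-o(1).
\end{align*}
Put $\delta^2=\ell^2n/4$. With probability tending to one, all queries and the output are at distance more than $\delta$ from $\X^*$.

It remains to make $\X^*$ the exact minimizer without changing this run. Fix a smooth $\chi:\reals\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, and let
\[
f(\X)=f_{\tilde\W}(\X)+\chi\big(\|\X-\X^*\|_F^2/\delta^2\big)\big(f_\W(\X)-f_{\tilde\W}(\X)\big).
\]
The difference $f_\W-f_{\tilde\W}$ is affine, and its value at $\X^*$ and the Frobenius norm of its gradient are $o(1)$. The first two derivatives of the cutoff are bounded independently of $d$, so the added term has Hessian of operator norm $o(1)$. With probability tending to one, $f$ is thus $\alpha$-strongly convex and $\beta$-smooth. It equals $f_\W$ near $\X^*$, so its minimizer is $\X^*$. It equals $f_{\tilde\W}$ beyond distance $\delta$, so the run is unchanged. The error is at least $\alpha\delta^2/2=\alpha\ell^2n/8$.
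\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Take $c=1/256000$. If $\kappa n\ge\sqrt\kappa\,g$, then $T\le2c\kappa n$ and Lemma \ref{lem:find} applies. Otherwise $g>12n$ and $T\le2c\sqrt\kappa\,g$. The inequality $\log(1+x)\le\max\{\log x,0\}+2x/(1+x)$ gives $g_+\ge g-2n\ge5g/6$. Hence $g_+\ge n$ and $T\le\sqrt\kappa\,g_+/24$, and Lemma \ref{lem:refine} applies.
\end{proof}

\end{document}
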